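\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\Pal}{\operatorname{Pal}}
\newcommand{\dom}{\operatorname{dom}}

\title{A Strict Hierarchy of Computable Coloring Schemes\\ for Language Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study whether the annotations that enable adversarial language learning can be produced by an algorithm. Charikar, Kleinberg and Pabbaraju showed that one bit per string, determined by the language alone, makes every countable collection of infinite languages identifiable in the limit. Their bits come from a transfinite recursion, and they proved that no Borel rule with finitely many colors can take its place. That obstruction relies on there being uncountably many languages. It leaves open whether an algorithm can annotate all the decidable ones.

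We prove that no deterministic algorithm with finitely many colors can do so, even if it is handed a program that decides the language. This follows from a strict hierarchy. For every $q\ge2$ there is a class of decidable languages that a polynomial-time rule makes identifiable with $q$ colors, and that no algorithm makes identifiable with $q-1$ colors. Thus annotations can always be compressed to one bit in principle, but in general an algorithm cannot save even one color.

We also determine what an algorithm needs in order to escape this bound. An oracle lets it annotate all infinite decidable languages with finitely many colors if and only if the oracle is noncomputable, and then two colors suffice. Private coins do even more: labeling each string with the answer to one hidden random membership query makes every countable collection of infinite languages identifiable with probability one.
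\end{abstract}

\newpage

\section{Introduction}

The text on which language models are trained often carries annotations, such as comments, worked steps and reasoning traces. More and more of these annotations are themselves written by programs. A theory of learning from annotated text should therefore say both which annotations help a learner and which of them can be computed.

A clean setting for these questions is \emph{language identification in the limit} \cite{Gol67}. A target language $K$ is chosen from a countable collection $L_1,L_2,\dots$, and an adversary lists its strings in any order. After each string the learner names a language of the collection, and it must name $K$ at all but finitely many steps. Without annotations, this is impossible for many simple collections \cite{Gol67,Ang80}. Much of the classical theory concerns \emph{uniformly decidable} collections, also called indexed families, in which one algorithm decides whether $x\in L_i$ given $x$ and $i$ \cite{Ang80,LZZ08}. All languages in this paper are infinite.

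\paragraph{Terminal colorings.}
Peng, Saberi and Velegkas \cite{PSV26} showed that identification becomes possible when each string comes with the trace of a machine that accepts it. Charikar, Kleinberg and Pabbaraju \cite{CKP26b} removed the machine: their annotations are \emph{machine-independent}, meaning that they depend on the language and not on a program for it. In \cite{CKP26a}, the same authors reduced the annotation to a \emph{terminal coloring}, a single color $c_L(x)$ for each string $x\in L$. They proved that two colors can be assigned to the strings of every language, once and for all, so that every countable collection becomes identifiable. Their construction uses the axiom of choice. They also proved that no Borel map $L\mapsto c_L$ with finitely many colors has this property.

The Borel lower bound suggests that one-bit annotation cannot be carried out. But it concerns rules that must handle every infinite set of strings, and it disappears when we restrict to languages that have finite descriptions. The decidable languages, for instance, form a countable class, and every map on a countable class is Borel. So the results of \cite{CKP26a} are compatible with the existence of one short program that attaches the right bit to every string of every decidable language. They also leave a second question. If a class of languages has a computable annotation with a hundred colors, can an algorithm get by with two, as the transfinite recursion does?

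\paragraph{The present work: Every color counts.}
We answer both questions in the negative. An \emph{annotator} is a deterministic algorithm that receives $x\in L$ and outputs $c_L(x)$. It may make any finite number of membership queries to $L$, including queries far beyond $x$. We also allow it to receive a program that decides $L$, provided the color is the same for all such programs. There is no bound on its running time, and the learner need not be computable.

\begin{maintheorem}[No computable finite coloring, see Corollary~\ref{cor:all}]\label{main:none}
For every annotator that colors all infinite decidable languages with finitely many colors, there is a uniformly decidable collection that is not identifiable in the limit with these colors.
\end{maintheorem}

We obtain this from our main result, which shows that each additional color makes annotators strictly more powerful.

\begin{maintheorem}[Strict color hierarchy, see Proposition~\ref{prop:upper}, Theorem~\ref{thm:lower} and Lemma~\ref{lem:code}]\label{main:hierarchy}
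For every $q\ge2$ there is a class $\mcD_q$ of infinite decidable languages with the following properties.
\begin{enumerate}
\item A polynomial-time annotator with $q$ colors makes $\mcD_q$ identifiable in the limit.
\item For every annotator that colors $\mcD_q$ with $q-1$ colors, some uniformly decidable subcollection of $\mcD_q$ is not identifiable in the limit with these colors.
\end{enumerate}
\end{maintheorem}

The annotator in the first part is very simple: it looks at the earlier strings of the language and copies one digit of $x$. The second part says that no amount of computation makes up for one missing color. The proof relativizes, so the hierarchy is also strict for continuous colorings of closed families of languages (Corollary~\ref{cor:continuous}).

\paragraph{What it takes to compute one bit.}
Theorem~\ref{main:none} turns out to be sharp. Suppose first that the annotator may consult one fixed set $X$, the same for all languages.

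\begin{maintheorem}[Every noncomputable oracle suffices, see Theorem~\ref{thm:oracle} and Corollary~\ref{cor:oracle}]\label{main:oracle}
An annotator with oracle $X$ and finitely many colors can make the class of all infinite decidable languages identifiable in the limit if and only if $X$ is noncomputable. In that case two colors suffice.
\end{maintheorem}

Suppose instead that the annotator may toss coins, which the learner does not see. Then it can handle all infinite languages, decidable or not, and a one-line rule replaces the transfinite recursion.

\begin{maintheorem}[Private coins suffice, see Theorem~\ref{thm:coins}]\label{main:coins}
To color a string of $L$, draw $y\in\N$ with probability $2^{-y-1}$, and output only whether the $y$-th string of the universe is in $L$. With these colors, every countable collection of infinite languages is identifiable in the limit with probability one. This holds even if the adversary sees all the colors before it chooses the enumeration.
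\end{maintheorem}

Together, Theorems~\ref{main:none} and~\ref{main:coins} give an unconditional separation: a randomized annotator needs two colors for a task that no deterministic annotator can perform with any finite number. Table~\ref{table} summarizes the results.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Annotator & The class $\mcD_q$ & All decidable languages & All languages\\
\hline
Deterministic & $q$ (Theorem~\ref{main:hierarchy}) & $\infty$ (Theorem~\ref{main:none}) & $\infty$ \cite{CKP26a}\\
\hline
With a noncomputable oracle & $2$ & $2$ (Theorem~\ref{main:oracle}) & $\infty$ \cite{CKP26a}\\
\hline
With private coins & $2$ & $2$ & $2$ (Theorem~\ref{main:coins})\\
\hline
\end{tabular}
\caption{The least number of terminal colors with which one annotator makes every countable subcollection identifiable. All languages are infinite, and $\infty$ means that no finite number suffices.}
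\label{table}
\end{table}

\paragraph{Relation to earlier lower bounds.}
The closest result is the lower bound of \cite{CKP26a}. It first treats \emph{finite-prefix} rules, in which $c_L(x)$ depends only on the strings of $L$ up to $x$. It then reduces Borel rules to this case with the Galvin--Prikry theorem \cite{GP73}. The first step can be carried out effectively, and we adapt its idea of shrinking the palette. The second step is not available to us, for two reasons. Ramsey-type theorems do not produce decidable sets, even for computable partitions of pairs \cite{Joc72}. Moreover, the reduction needs all infinite subsets of some set, and a family that contains these has no finite Borel coloring at all, so it cannot separate $q$ colors from $q-1$.

Mehrotra, Saberi, Velegkas and Yi \cite{MSVY26} show that finitely many terminal colors do not suffice for the stronger goal of non-uniform identification, while two colors on every prefix of every string do. Their lower bound is information-theoretic and does not apply to ordinary identification. Jain, Stephan and Zeugmann \cite{JSZ21} measure the amount of nonconstructive advice that a learner needs. Our question is whether the help can be computed from the language.

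\section{Overview of Techniques}

We sketch the proofs before giving the details. Strings are identified with natural numbers.

\subsection{Upper Bounds}

\paragraph{Oracles.}
Fix a set $D\subseteq\N$, and color the $i$-th string of a language according to whether $i\in D$. If $L'\subsetneq L$ receive the same colors on $L'$, then the map from positions in $L'$ to positions in $L$ sends $D$ into itself and moves all large positions forward. Iterating this map lists an infinite subset of $D$. We choose $D$ so that each of its infinite subsets computes the oracle.

\paragraph{Coins.}
The colors of $L$ are independent bits, and the binary expansion of their mean spells out $L$. The adversary can distort the running average by reordering the strings. The learner therefore averages only over finite sets that were fixed in advance, namely the initial segments of the candidate languages.

\subsection{Lower Bounds}

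\paragraph{The hard class.}
We view a number $u$ as a table with one digit $u[\sigma]\in\{0,\dots,q\}$ for each finite set $\sigma$. If $\sigma$ is the set of strings that precede $u$ in a language, then $u$ gets the color $u[\sigma]$. We keep only the languages in which this digit is always nonzero and differs from the digits at all shorter initial segments. Then the first string after an omission always changes its color, so $q$ colors suffice.

Given an annotator with $q-1$ colors, we must build a language $L$ and proper sublanguages $A_1,A_2,\dots$ whose colors agree with those of $L$, and which contain longer and longer initial segments of $L$. There are two tasks: making $A_r$ part from $L$ without any change of color, and keeping the colors equal afterwards.

\paragraph{Keeping the colors equal.}
We first pass to a prefix $G$ and a rich, computably enumerable set $U$ on which the number of colors that a string can still receive is as small as possible. By minimality, further commitments cannot lower this number for all the strings we might use next. So we can find a string $u$ for $A_r$ such that, whatever color $u$ eventually gets in $A_r$, some extension of $L$ gives it the same color. This lets us build $A_r$ first and have $L$ follow it.

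\paragraph{Parting without a change of color.}
An annotator that looks ahead can signal an omission by changing the colors of earlier strings. To prevent this, we build prefixes $\sigma_1,\dots,\sigma_q$, each extending the previous one, and a single string $u$ that may follow any of them. We arrange that the colors of $\sigma_i$ are the same whether the language continues with $u$ or continues towards $\sigma_{i+1}$. Among the $q$ ways of using $u$, two must give it the same color. These two are used for $A_r$ and $L$. The argument resembles color focusing in Ramsey theory, and it is the only place where we use that there are fewer than $q$ colors.

\section{Preliminaries}

We identify strings with $\N=\{0,1,2,\dots\}$ through the length-lexicographic order. A language is an infinite subset of $\N$, and $\mcD$ is the class of decidable languages. We write $[k]=\{1,\dots,k\}$ and $S_{<u}=\{x\in S:x<u\}$. For a finite set $\sigma$, we write $\sigma\sqsubseteq S$ if $\sigma$ is an initial segment of $S$, that is, if $\sigma=S_{<u}$ for some $u$. We then say that $S$ \emph{extends} $\sigma$, and we write $\sigma\sqsubset S$ if also $\sigma\ne S$. We abbreviate ``computably enumerable'' to c.e., and write $X\le_T Y$ if $X$ is computable from $Y$.

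A terminal $k$-coloring of $L$ is a function $c_L$ from $L$ to a set of $k$ colors. When the target is $K$, the learner receives an enumeration of the pairs $(x,c_K(x))$ with $x\in K$. We use the following version of Angluin's condition \cite{Ang80}.

\begin{theorem}[\cite{CKP26b,CKP26a}]\label{thm:char}
A countable collection $\mcC$ is identifiable in the limit with terminal colors $\{c_L\}_{L\in\mcC}$ if and only if each $L\in\mcC$ has a \emph{tell-tale}: a finite set $T\subseteq L$ such that no $L'\in\mcC$ satisfies both $T\subseteq L'\subsetneq L$ and $c_{L'}=c_L|_{L'}$.
\end{theorem}

The colorings satisfy the \emph{distinguishable coloring condition} on a class if $c_{L'}\ne c_L|_{L'}$ whenever $L'\subsetneq L$ both belong to it. In that case every countable subcollection is identified by guessing the first language consistent with the data.

\begin{definition}[Annotators]
A \emph{$k$-color annotator} for a class $\mcC$ is a deterministic oracle machine $M$ such that, for all $L\in\mcC$ and $x\in L$, the computation $M^L(x)$ halts with an output $c_L(x)\in[k]$. An \emph{$X$-annotator} has an additional fixed oracle $X$.

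A \emph{$k$-color code annotator} for $\mcC\subseteq\mcD$ is a partial computable function $\psi$ with the following property. Whenever the program $e$ decides some $L\in\mcC$ and $x\in L$, the value $\psi(e,x)$ is defined, lies in $[k]$, and depends only on $L$ and $x$. We again call it $c_L(x)$.
\end{definition}

Nothing is required on languages outside $\mcC$, not even halting. We work with the oracle form, and reduce code annotators to it in Section~\ref{sec:consequences}.

\section{Collection-independent 2-colorings from oracles and coins}

In this section the two colors are $0$ and $1$. The first construction uses the classical observation that the set of codes of the prefixes of $X$ can be recovered from any of its infinite subsets \cite{DM58}.

\begin{theorem}\label{thm:oracle}
For every $X\subseteq\N$ there is a finite-prefix $2$-color $X$-annotator for the class of all languages such that, if $L'\subsetneq L$ and $c_{L'}=c_L|_{L'}$, then $X$ is computable from $L$ and $L'$ together. In particular, if $X\not\le_T Y$, the distinguishable coloring condition holds on the class of $Y$-decidable languages.
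\end{theorem}

\begin{proof}
Let
\[
D=\Big\{2^n+\sum_{i\in X,\ i<n}2^i \;:\; n\in\N\Big\}.
\]
The set $D$ is computable from $X$. An element of $D$ with $n+1$ binary digits reveals $X_{<n}$, so any enumeration of infinitely many elements of $D$ computes $X$. For $L=\{x_0<x_1<\cdots\}$, let $c_L(x_i)=1$ if $i\in D$, and let $c_L(x_i)=0$ otherwise.

Suppose that $L'=\{x'_0<x'_1<\cdots\}$ is a proper subset of $L$ with the same colors. Define $g$ by $x'_i=x_{g(i)}$. Then $g$ is computable from $L$ and $L'$, and $g(D)\subseteq D$ because the colors agree. Since $L'$ omits an element of $L$, there is an $i_0$ such that $g(i)>i$ for all $i\ge i_0$. Fix $d\in D$ with $d\ge i_0$. The numbers $d<g(d)<g(g(d))<\cdots$ all lie in $D$, so $g$ computes $X$.
\end{proof}

\begin{remark}[Small Families]
If a family has fewer than continuum many languages, then some $X$ is computable from no pair of them. Hence the family has a finite-prefix $2$-coloring that satisfies the distinguishable coloring condition. The Borel lower bound of \cite{CKP26a} thus needs continuum many languages.
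\end{remark}

We next consider coins. Fix a computable, nondecreasing, unbounded function $h:\N\to\N$. The annotator draws independent numbers $Y_0,Y_1,\dots$ with $\Pr[Y_n=y]=2^{-y-1}$, and sets
\begin{equation}\label{eq:coins}
c_L(x)=\mathbf 1[Y_{h(x)}\in L].
\end{equation}
For $h(x)=x$ this is the rule of Theorem~\ref{main:coins}, which uses one query and an expected two coin tosses per string. A slowly growing $h$ makes the number of coin tosses grow as slowly as we like. The learner below tests a mean against countably many candidates, as in Cover \cite{Cov73}; see also \cite{Ang88}. The additional point is that the adversary controls the order of the samples.

\begin{theorem}\label{thm:coins}
For every countable collection $\mcC=\{L_1,L_2,\dots\}$ there is a deterministic learner such that, for each $K\in\mcC$, with probability one over the coloring \eqref{eq:coins}, the learner identifies $K$ from every enumeration of its colored strings. If $\mcC$ is uniformly decidable, the learner can be taken to be computable.
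\end{theorem}

\begin{proof}
Let $p_L=\sum_{y\in L}2^{-y-1}$. A real number has at most one binary expansion with infinitely many ones, so distinct languages have distinct values $p_L$. Let $Z_{j,n}$ consist of the least element of $L_j$ in each of the first $n$ fibers of $h$ that meet $L_j$. If $Z_{j,n}\subseteq K$, then the colors of its elements are $n$ independent bits of mean $p_K$. Let $a_{j,n}$ denote their average.

The learner fixes a computable list of all pairs $(i,m)$ of positive integers. It calls $(i,m)$ \emph{refuted} if, for some $n\ge m$ and $j\le n$, every element of $Z_{j,n}$ has appeared and $|a_{j,n}-p_{L_i}|>n^{-1/4}$. It outputs the index $i$ of the first pair that is not refuted. Such a pair exists, since no pair with $m$ larger than the number of examples is refuted.

By Hoeffding's inequality, $\Pr[|a_{j,n}-p_K|>n^{-1/4}]\le 2e^{-2\sqrt n}$ whenever $Z_{j,n}\subseteq K$. The series $\sum_n 2ne^{-2\sqrt n}$ converges. By the Borel--Cantelli lemma, with probability one there is an $m_0$ such that
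\[
|a_{j,n}-p_K|\le n^{-1/4}\qquad\text{for all $n\ge m_0$ and $j\le n$ with $Z_{j,n}\subseteq K$.}
\]
This event does not depend on the enumeration. Assume that it holds, and let $K=L_z$. The pair $(z,m_0)$ is never refuted. If $L_i\ne K$, then $a_{z,n}\to p_K\ne p_{L_i}$, so every pair $(i,m)$ is eventually refuted. Refutations are permanent. The learner therefore converges to the first pair that is never refuted, and this pair names $K$.

If $\mcC$ is uniformly decidable, then the sets $Z_{j,n}$ and the reals $p_{L_i}$ are uniformly computable, so refutations can be enumerated from the data. The learner advances this enumeration by one step per example, and uses the first pair for which it has found no refutation. It converges to the same pair.
\end{proof}

\section{No computable coloring saves a color}\label{sec:lower}

\subsection{A class that has a $q$-coloring}

Fix $q\ge2$. Give each finite set $\sigma\subseteq\N$ the code $\langle\sigma\rangle=\sum_{y\in\sigma}2^y$. For $u\in\N$, let
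\[
u[\sigma]=\big\lfloor u/(q+1)^{\langle\sigma\rangle}\big\rfloor \bmod (q+1)
\]
be the digit of $u$ in base $q+1$ at position $\langle\sigma\rangle$. Distinct sets have distinct codes, so any finitely many of these digits can be prescribed independently. This is the device behind Rado's construction of a universal graph \cite{Rad64}.

\begin{definition}[Legal sets]
A number $u$ \emph{may follow} a finite set $\sigma$ if $u[\sigma]\ne0$ and $u[\sigma]\ne u[\sigma']$ for every $\sigma'\sqsubset\sigma$. A finite or infinite set $S$ is \emph{legal} if every $u\in S$ may follow $S_{<u}$. Let $\mcF_q$ be the family of infinite legal sets, and let $\mcD_q=\mcF_q\cap\mcD$.
\end{definition}

If $u$ may follow $\sigma$, then $u\ge(q+1)^{\langle\sigma\rangle}$, so $u$ exceeds every element of $\sigma$. Arbitrarily large numbers may follow $\sigma$, for example $(q+1)^{\langle\sigma\rangle}+(q+1)^j$ for all $j>\langle\sigma\rangle$.

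\begin{proposition}\label{prop:upper}
The colorings $d_L(u)=u[L_{<u}]\in[q]$ satisfy the distinguishable coloring condition on $\mcF_q$. They are computed by a polynomial-time annotator that queries only numbers below its input.
\end{proposition}

\begin{proof}
Let $L'\subsetneq L$ belong to $\mcF_q$. Let $y=\min(L\setminus L')$, and let $u$ be the least element of $L'$ above $y$. Then $L'_{<u}=L_{<y}\sqsubset L_{<u}$. Since $u$ may follow $L_{<u}$, we get $d_{L'}(u)\ne d_L(u)$.

If $u\in L$ has $n$ digits in base $q+1$, then $\langle L_{<u}\rangle<n$. The annotator finds $L_{<u}$ by querying the numbers $y$ with $2^y<n$, all of which are below $u$. It then reads off the digit $u[L_{<u}]$.
\end{proof}

The next four subsections prove the matching lower bound.

\begin{theorem}\label{thm:lower}
For every $(q-1)$-color annotator $M$ for $\mcD_q$, there is a uniformly decidable collection $\{L,A_1,A_2,\dots\}\subseteq\mcD_q$ such that
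\begin{enumerate}
\item $A_r\subsetneq L$ and $c_{A_r}=c_L|_{A_r}$ for every $r$, and
\item every finite subset of $L$ is contained in some $A_r$.
\end{enumerate}
Consequently, the collection is not identifiable in the limit with the colors given by $M$.
\end{theorem}

\subsection{Making the palette minimal}

Fix $M$. For a finite legal set $\tau$ and $x\in\tau$, we say that $\tau$ \emph{forces} the color $c\in[q-1]$ on $x$ if $M^\tau(x)$ halts with output $c$ and queries no number above $\max\tau$. It forces a coloring of a subset of $\tau$ if it forces each of its values. The following facts are immediate.
\begin{enumerate}
\item[(F1)] The forcing relation is c.e., and $\tau$ forces at most one color on $x$.
\item[(F2)] If $\tau$ forces $c$ on $x$, then so does every finite legal extension of $\tau$, and $c_A(x)=c$ for every $A\in\mcD_q$ that extends $\tau$.
\item[(F3)] If $A\in\mcD_q$ and $x\in A$, then some initial segment of $A$ forces $c_A(x)$ on $x$.
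\end{enumerate}
For a finite legal set $\sigma$ and $u\in\N$, let $\Pal(\sigma,u)$ be the set of colors forced on $u$ by the finite legal extensions of $\sigma$ that contain $u$. If $\sigma\sqsubseteq\sigma'$, then $\Pal(\sigma',u)\subseteq\Pal(\sigma,u)$. For each $t$, the relation $|\Pal(\sigma,u)|\ge t$ is c.e.

A \emph{pattern} is a function $\pi$ from a finite family of finite subsets of $\N$ to $\{0,\dots,q\}$. A number $u$ \emph{matches} $\pi$ if $u[\sigma]=\pi(\sigma)$ for all $\sigma\in\dom\pi$. A set $V\subseteq\N$ is \emph{dense in} $\pi$ if every pattern $\pi'\supseteq\pi$ is matched by a member of $V$. The set $\N$ is dense in every pattern.

\begin{lemma}\label{lem:dense}
Let $V$ be dense in $\pi$.
\begin{enumerate}
\item For every $\pi'\supseteq\pi$, the members of $V$ that match $\pi'$ form an infinite set that is dense in $\pi'$.
\item If $V$ is split into finitely many parts, then one part is dense in some $\pi'\supseteq\pi$.
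\end{enumerate}
\end{lemma}

\begin{proof}
In the first part, density is immediate. The set is infinite because we can extend $\pi'$ by a nonzero digit at an arbitrarily high position. If the second part failed, we could extend $\pi$ to a pattern matched by no member of the first part, extend this to a pattern matched by no member of the second part, and so on. The final pattern would be matched by no member of $V$.
\end{proof}

A pattern $\pi$ \emph{clears} $\sigma$ if $\pi(\sigma')$ is defined and equal to $0$ for every $\sigma'\sqsubseteq\sigma$. The next definition is an effective counterpart of the $t$-coherent sets of \cite{CKP26a}.

\begin{definition}[Bases]
A \emph{base of width $t$} is a triple $(G,\pi,U)$ such that
\begin{enumerate}
\item $G$ is a finite legal set,
\item $\pi$ is a pattern that clears $G$, and no $\sigma\in\dom\pi$ satisfies $G\sqsubset\sigma$,
\item $U$ is a c.e.\ set that is dense in $\pi$, and $|\Pal(G,u)|\le t$ for all $u\in U$.
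\end{enumerate}
\end{definition}

The triple $(\emptyset,\{\emptyset\mapsto0\},\N)$ is a base of width $q-1$. For the rest of the proof, let $t$ be the least width of any base, and fix a base $(G,\pi,U)$ of width $t$. We do not need to find it effectively. The set $G$, the number $t$ and a program that enumerates $U$ are finite objects, and we build them into the algorithms below.

\begin{lemma}[Stability Lemma]\label{lem:stable}
Let $\sigma$ be a finite legal set, and let $\pi'$ be a pattern that clears $\sigma$. If $V$ is c.e.\ and dense in $\pi'$, then so is
\[
\{u\in V:|\Pal(\sigma,u)|\ge t\}.
\]
\end{lemma}

\begin{proof}
The displayed set is c.e. Suppose that none of its members matches some pattern $\pi''\supseteq\pi'$. Let $W$ consist of the members of $V$ that match $\pi''$. Then $W$ is c.e.\ and dense in $\pi''$, and $|\Pal(\sigma,u)|\le t-1$ for all $u\in W$.

Choose a number $y$ that may follow $\sigma$ and that occurs in no set of $\dom\pi''$. Let $G'=\sigma\cup\{y\}$, and let $\pi'''$ extend $\pi''$ by $G'\mapsto0$. The pattern $\pi'''$ clears $G'$. Every proper extension of $G'$ contains $y$, so none lies in $\dom\pi'''$. Finally, $W$ is dense in $\pi'''$, and $\Pal(G',u)\subseteq\Pal(\sigma,u)$. Thus $(G',\pi''',W)$ is a base of width $t-1$, which contradicts the choice of $t$.
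\end{proof}

\subsection{Keeping the colors equal}

We now show how to add a string to a sublanguage so that the larger language can match its color, before knowing what that color is. Throughout this subsection, $\rho$ is a finite legal set with $G\sqsubset\rho$, and $N\ge\max\rho$.

\begin{definition}[Steps]
An \emph{$N$-rival} of $\rho$ is a legal set $\sigma\subseteq\{0,\dots,N\}$ with $G\sqsubseteq\sigma$ and $\rho\not\sqsubseteq\sigma$. A \emph{step for $\rho$ above $N$} consists of
\begin{enumerate}
\item numbers $u$ and $N'$ with $N<u\le N'$, such that $u\in U$ and $u$ may follow $\rho$, and
\item for each $N$-rival $\sigma$ of $\rho$, a list of $t$ legal extensions of $\sigma$ that lie in $\{0,\dots,N'\}$, contain $u$, and force $t$ different colors on $u$.
\end{enumerate}
We denote the step by $(u,N')$, leaving the lists implicit.
\end{definition}

\begin{lemma}\label{lem:step}
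A step for $\rho$ above $N$ exists and can be computed from $\rho$ and $N$. Moreover, let $(u,N')$ be any such step, and let $A\in\mcD_q$ extend $\rho\cup\{u\}$. Then for every $N$-rival $\sigma$ of $\rho$, one of the sets listed for $\sigma$ forces $c_A(u)$ on $u$.
\end{lemma}

\begin{proof}
Extend $\pi$ to a pattern $\pi'$ by assigning $1$ to $\rho$, and $0$ to every other set $\sigma\subseteq\{0,\dots,N\}$ with $G\sqsubset\sigma$. None of these sets is in $\dom\pi$. The pattern $\pi'$ clears every $N$-rival of $\rho$, and every number that matches $\pi'$ may follow $\rho$.

Start with $U$, which is c.e.\ and dense in $\pi'$, and apply Lemma~\ref{lem:stable} once for each of the finitely many rivals. We obtain a subset of $U$ that is dense in $\pi'$, and whose members $u$ satisfy $|\Pal(\sigma,u)|\ge t$ for every rival $\sigma$. By Lemma~\ref{lem:dense}, one of these members matches $\pi'$ and exceeds $N$. Choose the lists for this $u$, and let $N'$ bound $u$ and all the listed sets. This gives a step. Being a step is a c.e.\ property of finite data, so a search finds one.

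For the last claim, $c_A(u)\in\Pal(G,u)$ by (F3). The $t$ colors listed for $\sigma$ also lie in $\Pal(G,u)$, which has at most $t$ elements. So $c_A(u)$ is one of them.
\end{proof}

A \emph{run for $\rho$ above $N$} is a finite sequence $(u_1,N_1),\dots,(u_m,N_m)$ in which $(u_j,N_j)$ is a step for $\rho\cup\{u_1,\dots,u_{j-1}\}$ above $N_{j-1}$, with $N_0=N$. Its \emph{result} is the legal set $\rho\cup\{u_1,\dots,u_m\}$. The colors of $\rho$ itself may depend on the run. However, one coloring of $\rho$ remains available no matter how late the run starts.

\begin{lemma}\label{lem:limit}
There is a coloring $w_\rho:\rho\to[q-1]$ such that, for every $N\ge\max\rho$, the result of some run for $\rho$ above $N$ forces $w_\rho$.
\end{lemma}

\begin{proof}
Fix $N$, and compute successive steps forever, starting from $\rho$ above $N$. This lists an infinite legal set in increasing order, so the set belongs to $\mcD_q$. By (F2) and (F3), the result of finitely many of these steps forces a coloring of $\rho$. There are finitely many colorings of $\rho$, so one of them arises in this way for infinitely many $N$. Call it $w_\rho$. A run above $N$ becomes a run above any smaller bound that is at least $\max\rho$ when we discard the unneeded lists in its first step. Hence $w_\rho$ works for every $N$.
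\end{proof}

Fix such a coloring $w_\rho$ for each $\rho$. In particular, $w_\rho$ is forced by some finite legal extension of $\rho$. The map $\rho\mapsto w_\rho$ need not be computable. We use it only to prove that the search in the next lemma terminates.

\subsection{Parting without a change of color}

\begin{definition}[Forks]
Let $\sigma$ be a finite legal extension of $G$, and let $N\in\N$. A \emph{fork for $\sigma$ above $N$} consists of finite legal sets $\rho$ and $\tau$ that properly extend $\sigma$, and a run for $\rho$ above $\max(N,\max\tau)$, such that
\begin{enumerate}
\item $\rho\subseteq\tau$ but $\rho\not\sqsubseteq\tau$, and
\item $\tau$ and the result of the run force the same coloring of $\rho$.
\end{enumerate}
\end{definition}

By the first condition, neither of $\rho$ and $\tau$ is an initial segment of the other. Hence no set extends both.

\begin{lemma}[Fork Lemma]\label{lem:fork}
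A fork for $\sigma$ above $N$ exists and can be computed from $\sigma$ and $N$.
\end{lemma}

\begin{proof}
Being a fork is a c.e.\ property of finite data, so it suffices to prove existence. Let $\sigma_1=\sigma$ and $V_0=\N$, and let $\pi_0$ be the empty pattern. For $i=1,\dots,q$ we construct a pattern $\pi_i\supseteq\pi_{i-1}$, a set $V_i\subseteq V_{i-1}$, and a finite legal set $\sigma_{i+1}\sqsupset\sigma_i$ with the following properties.
\begin{enumerate}
\item[(a)] $\pi_i(\sigma_j)=j$ for $1\le j\le i$, and $\pi_i$ assigns $0$ to every other initial segment of $\sigma_i$.
\item[(b)] $V_i$ is dense in $\pi_i$, and all its members match $\pi_i$. By (a), they may all follow $\sigma_i$.
\item[(c)] For every $u\in V_i$, the set $\sigma_{i+1}$ forces the coloring $w_{\sigma_i\cup\{u\}}|_{\sigma_i}$ of $\sigma_i$.
\item[(d)] No set $\sigma'$ with $\sigma_i\sqsubset\sigma'\sqsubseteq\sigma_{i+1}$ lies in $\dom\pi_i$.
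\end{enumerate}

At stage $i$, extend $\pi_{i-1}$ to $\pi'$ by assigning $i$ to $\sigma_i$, and $0$ to each proper initial segment of $\sigma_i$ that has no value yet. By (a) and (d) for the previous stage, or trivially if $i=1$, this is possible and $\pi'$ satisfies (a). The members of $V_{i-1}$ that match $\pi'$ form a set dense in $\pi'$, and they may all follow $\sigma_i$. Split these members $u$ into finitely many parts according to the coloring $w_{\sigma_i\cup\{u\}}|_{\sigma_i}$. By Lemma~\ref{lem:dense}, one part is dense in some $\pi_i\supseteq\pi'$. Let $V_i$ consist of the members of this part that match $\pi_i$. Then (a) and (b) hold.

Since $V_i$ is infinite, it contains a number $y$ that occurs in no set of $\dom\pi_i$. Let $\sigma_{i+1}$ be a finite legal extension of $\sigma_i\cup\{y\}$ that forces $w_{\sigma_i\cup\{y\}}$. Property (c) holds because all members of $V_i$ lie in the same part as $y$. Property (d) holds because each set $\sigma'$ in question contains $y$. This completes stage $i$.

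Now take any $u\in V_q$. It belongs to every $V_i$, so each of the $q$ sets $\rho_i=\sigma_i\cup\{u\}$ is legal. There are only $q-1$ colors, so
\[
w_{\rho_i}(u)=w_{\rho_j}(u)\qquad\text{for some } 1\le i<j\le q.
\]
Let $\rho=\rho_i$, and let $\tau$ be a finite legal extension of $\rho_j$ that forces $w_{\rho_j}$. Then $\rho\subseteq\tau$. Also $\rho\not\sqsubseteq\tau$, since $\rho_{<u}=\sigma_i$ while $\tau_{<u}=\sigma_j$.

We claim that $\tau$ forces $w_\rho$. On $\sigma_i$ this follows from (c) and (F2), because $\sigma_{i+1}\sqsubseteq\sigma_j\sqsubseteq\tau$. On $u$ it follows from the choice of $i$ and $j$. By Lemma~\ref{lem:limit}, the result of some run for $\rho$ above $\max(N,\max\tau)$ also forces $w_\rho$. This run completes the fork.
\end{proof}

\subsection{Building the collection}

One circularity remains. Each $A_r$ must begin with an initial segment of $L$. But $L$ must copy the colors of the earlier sublanguages, and these colors may depend on strings that are added much later. We remove the circularity by first building a sublanguage for every initial segment that $L$ could have, and only then choosing $L$.

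\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{First pass: the candidate sublanguages.}
We maintain a nondecreasing bound $N$, initially $\max(G\cup\{0\})$, and a finite list of growing legal subsets of $\{0,\dots,N\}$, initially empty. To \emph{perform} a step $(u,N')$ on a set means to add $u$ to the set and replace $N$ by $N'$. Round $r=1,2,\dots$ has two parts.
\begin{enumerate}
\item[(i)] Let $N^{(r)}$ be the value of $N$ at the start of the round. Go through the legal sets $\sigma\subseteq\{0,\dots,N^{(r)}\}$ that extend $G$, one after another. For each, compute a fork for $\sigma$ above the current $N$, with sets $\rho$ and $\tau$. Replace $N$ by $\max(N,\max\tau)$, start a new set $B_{r,\sigma}$ with initial value $\rho$, and perform the steps of the fork's run on it.
\item[(ii)] Go through all the sets started so far, one after another. For each, compute a step for it above the current $N$, and perform this step.
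\end{enumerate}
By Lemmas~\ref{lem:step} and~\ref{lem:fork}, this process is computable and every round ends. Each set $B_{r,\sigma}$ grows infinitely often, and its elements are listed in increasing order. So its final value belongs to $\mcD_q$ and is decidable uniformly in $r$ and $\sigma$.

\emph{Second pass: the language $L$.}
We replay the first pass while maintaining a finite legal set $\lambda$, initially $G$. We only ever replace $\lambda$ by an extension of itself, and we keep $\lambda\subseteq\{0,\dots,N\}$. Let $\lambda_r$ be its value at the start of round $r$. Then $\lambda_r$ is one of the sets $\sigma$ considered in that round, and we define $A_r=B_{r,\lambda_r}$. We change $\lambda$ in two situations only.

First, when $A_r$ is started, we replace $\lambda$ by the set $\tau$ of its fork. Earlier in round $r$, steps were performed only on sets $B_{r,\sigma}$ with $\sigma\ne\lambda_r$, and these leave $\lambda$ unchanged. So $\lambda$ still equals $\lambda_r$, and $\tau$ extends it.

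Second, suppose that a step $(u,N')$ above $N$ is performed on one of the sets $A_s$, in part (i) or in part (ii). Let $\rho'$ be the value of $A_s$ just before the step, and let $\rho$ and $\tau$ be the sets of the fork that started $A_s$. Then $\rho'$ extends $\rho$, and $\lambda$ extends $\tau$. No set extends both $\rho$ and $\tau$, so $\rho'\not\sqsubseteq\lambda$. Thus $\lambda$ is an $N$-rival of $\rho'$. We compute $c_{A_s}(u)$ by running $M$ on the final value of $A_s$, answering its queries with the decision procedure from the first pass. By Lemma~\ref{lem:step}, one of the sets listed for $\lambda$ forces this color on $u$. We replace $\lambda$ by that set, which is contained in $\{0,\dots,N'\}$.

The first pass does not depend on the second, so the second pass is computable as well. Let $L$ be the union of all values of $\lambda$. These values form a computable, unbounded chain of legal initial segments of $L$, so $L\in\mcD_q$. The map $r\mapsto\lambda_r$ is computable, so the collection $\{L,A_1,A_2,\dots\}$ is uniformly decidable.

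\emph{Verification.}
Fix $r$, and let $\rho$ and $\tau$ be the sets of the fork that started $A_r$. Then $\rho\subseteq\tau\sqsubseteq L$, and the result of the fork's run is an initial segment of $A_r$. By the definition of a fork and (F2), the colorings $c_{A_r}$ and $c_L$ agree on $\rho$. Every other element $u$ of $A_r$ was added by a step. At that step we put $u$ into $L$ and forced $c_L(u)=c_{A_r}(u)$. Hence $A_r\subseteq L$ and $c_{A_r}=c_L|_{A_r}$. Since $A_r$ extends $\rho$ and $L$ extends $\tau$, we have $A_r\ne L$.

Finally, every finite subset of $L$ lies in some $\lambda_r$, and $\lambda_r\subseteq A_r$. So $L$ has no tell-tale, and the collection is not identifiable by Theorem~\ref{thm:char}.
\end{proof}

\subsection{Source code, oracles and continuous colorings}\label{sec:consequences}

To treat code annotators, we use the following classical theorem.

\begin{theorem}[Kreisel--Lacombe--Shoenfield \cite{KLS59}]\label{thm:kls}
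Let $\theta$ be a partial computable function that is defined on every program for a total function $f:\N\to\N$, with a value that depends only on $f$. Then there is an oracle machine that, given any total computable $f$ as its oracle, halts and outputs this value.
\end{theorem}

\begin{lemma}\label{lem:code}
The colorings given by a code annotator for $\mcD_q$ are also given by an annotator for $\mcD_q$.
\end{lemma}

\begin{proof}
Let $\psi$ be the code annotator. For $f:\N\to\N$, define $L_f=\{y_0<y_1<\cdots\}\in\mcF_q$ as follows. If $f(n+1)$ may follow $\{y_0,\dots,y_{n-1}\}$, let $y_n=f(n+1)$. Otherwise, let $y_n$ be the least number that may follow this set. From a program for a total $f$, we can compute a program $e$ that decides $L_f$, and then the value $\psi(e,y_{f(0)})$. This value depends only on $f$, so Theorem~\ref{thm:kls} gives a machine that computes it from an oracle for $f$.

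Given membership queries to $L=\{x_0<x_1<\cdots\}\in\mcD_q$ and an input $x_n$, run this machine on the sequence $f=(n,x_0,x_1,\dots)$. Each value of $f$ can be found with finitely many queries. Since $L_f=L$, the output is $c_L(x_n)$.
\end{proof}

This completes the proof of Theorem~\ref{main:hierarchy}, and Theorem~\ref{main:none} follows.

\begin{corollary}\label{cor:all}
For every $k\ge1$ and every $k$-color annotator or code annotator for $\mcD$, some uniformly decidable collection is not identifiable in the limit with the resulting colors.
\end{corollary}

\begin{proof}
Restrict the annotator to $\mcD_{k+1}$, and apply Lemma~\ref{lem:code} and Theorem~\ref{thm:lower}.
\end{proof}

The proof of Theorem~\ref{thm:lower} remains valid, word for word, when ``computable'', ``decidable'' and ``c.e.'' are all taken relative to an oracle $Y$. Thus every $(q-1)$-color $Y$-annotator for the $Y$-decidable members of $\mcF_q$ fails on some countable collection of them. This has two consequences. The first contains Theorem~\ref{main:oracle} as the case $Y=\emptyset$.

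\begin{corollary}\label{cor:oracle}
Let $X,Y\subseteq\N$. Some $X$-annotator with finitely many colors makes the class of $Y$-decidable languages identifiable in the limit if and only if $X\not\le_T Y$. In that case two colors suffice.
\end{corollary}

\begin{proof}
If $X\not\le_T Y$, apply Theorem~\ref{thm:oracle}. If $X\le_T Y$, then a $k$-color $X$-annotator can be simulated by a $k$-color $Y$-annotator, and the relativized theorem applies with $q=k+1$.
\end{proof}

As in \cite{CKP26a}, give the space of languages the topology whose basic open sets fix an initial segment. The family $\mcF_q$ is closed, since a set is legal exactly when all its initial segments are. A coloring of $\mcF_q$ is \emph{continuous} if each color $c_L(x)$ is determined, within $\mcF_q$, by some initial segment of $L$.

\begin{corollary}\label{cor:continuous}
The least number of colors in a continuous coloring of $\mcF_q$ that makes all its countable subcollections identifiable in the limit is exactly $q$.
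\end{corollary}

\begin{proof}
The coloring of Proposition~\ref{prop:upper} is continuous. Given a continuous coloring with $q-1$ colors, let $Y$ encode the triples $(\tau,x,c)$ such that $x\in\tau$ and every $L\in\mcF_q$ extending $\tau$ has $c_L(x)=c$. A $Y$-annotator computes this coloring by reading longer and longer initial segments of $L$ until it finds such a triple. Now apply the relativized theorem.
\end{proof}

\begin{remark}[Boundedly Many Coins]
Theorem~\ref{thm:coins} allows the number of coin tosses to grow arbitrarily slowly, but this number cannot be bounded. Suppose that the only randomness of a $k$-color annotator for $\mcD$ is a seed of $b$ bits. Running it on all seeds gives a deterministic annotator with $k^{2^b}$ colors. The collection that Theorem~\ref{thm:lower} provides for this annotator is not identifiable under any one seed. So every learner fails on some target with probability at least $2^{-b}$.
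\end{remark}

\begin{remark}[The Other Hypotheses]
Theorem~\ref{main:none} also needs machine independence and a bounded palette. If the colors may depend on the program $e$, the annotator can mark the first $e$ strings of the language, and the learner recovers $e$ by counting marks. If the palette may grow, the annotator can color $x$ by the set $L_{<h(x)}$, for any computable, nondecreasing, unbounded $h$. This satisfies the distinguishable coloring condition on all languages.
\end{remark}

\begin{remark}[Borel Colorings]
Our hierarchy concerns computable and continuous colorings. We do not know whether there is a Borel family of languages for which the least number of colors in a successful Borel coloring is finite and larger than two.
\end{remark}

\paragraph{AI Disclosure.} The results and text of this paper were produced by an AI system.

\end{document}
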